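# Dither: A Minimax-Optimal Scheduler for Delayed Online Learning without Clairvoyance or Preemption

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning with delayed feedback when only $C$ pending rounds can be tracked at once. The player cannot foresee a delay and cannot abandon a round it has started to track. An oblivious adversary chooses the losses and delays, with at most $\sigma$ rounds pending at any time. The goal is to minimize regret over $T$ rounds.

We determine the minimax regret, up to logarithmic factors, for every fixed capacity $C\le\sigma$. It is
$$\sqrt{\Lambda\sigma T}\,\Big(\frac{T}{\Lambda\sigma}\Big)^{1/(2\cdot 3^C)},$$
where $\Lambda=1$ for experts, $\Lambda=K$ for $K$-armed bandits, and $\Lambda\sigma$ is polynomially smaller than $T$. One, two and three slots give the exponents $2/3$, $5/9$ and $14/27$.

The upper bound is attained with Dither, a scheduler that randomly perturbs its sampling rates at every time scale. The perturbations reveal the aggregate loss of rounds that could not be tracked. The scheduler is explicit, while the accompanying learner is obtained by minimax duality.

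## 1 Introduction

Many learning systems must commit a resource in order to see the outcome of a decision. A clinic assigns a nurse to follow a patient, a recommender keeps a session open until a purchase, and a moderation system hands a post to a reviewer. The resource stays occupied until the outcome arrives. A decision that nobody follows up yields no feedback.

Ryabchenko, Attias and Roy [1] formalized this as online learning with a tracking capacity $C$. They obtained nearly optimal regret with logarithmic capacity when the player sees each delay in advance (*clairvoyance*). They obtained similar bounds when it may abandon a tracked round (*preemption*). With neither ability, their upper bound for constant capacity and constant backlog is of order $T^{2/3}$, while their lower bound is of order $T^{1/2}$.

We close this gap for every fixed capacity, with delays measured by the peak backlog.

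### 1.1 Model

There are $K\ge2$ arms and $T$ rounds. In round $t$ the player picks an arm $A_t$. The game is the non-clairvoyant, non-preemptive game of [1].

**(A1) Oblivious instance.** Losses $\ell_t\in[0,1]^K$ and delays $d_t\in\{0,\dots,T-t\}$ are fixed before play.

**(A2) Bounded backlog.** The pending set $\mathcal P_t=\{u<t:u+d_u\ge t\}$ has at most $\sigma$ elements for every $t$. Individual delays may be of order $T$.

**(A3) Limited tracking.** The player has $C$ slots and may *admit* round $t$ into an empty one. The slot is then occupied until the end of round $t+d_t$, when the feedback of round $t$ is delivered. The feedback is $\ell_t$ for experts and $\ell_{t,A_t}$ for bandits.

**(A4) No clairvoyance or preemption.** A delay is learned only by tracking its round to the end. An admitted round cannot be removed early.

The player knows $T,K,C$ and $\sigma$. For a set $B$ of rounds, let $\mathrm{Reg}_B(i)=\mathbb E\sum_{t\in B}(\ell_{t,A_t}-\ell_{t,i})$. The minimax regret is
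$$\mathcal R=\inf_{\text{player}}\ \sup_{\text{instance}}\ \max_i\ \mathrm{Reg}_{[T]}(i).$$
If $C>\sigma$, every round can be tracked and the classical theory applies [5, 6]. We therefore assume $1\le C\le\sigma<T$.

### 1.2 Why This Problem Is Hard

Consider $K=\sigma=C=2$. The calculations in this subsection are only for orientation.

Admitting rounds at one common rate $p$ costs $\sqrt{T/p}$ for estimation and $p^2T$ for rounds in which both slots are occupied. This gives $T^{3/5}$. A better plan uses a main slot at rate $p$ and a backup at a lower rate $p'$. The main slot is blocked for about $pT$ rounds, so the usual analysis gives
$$\sqrt{T/p}+\sqrt{pT/p'}+pp'T,$$
whose minimum is $T^{4/7}$.

The middle term comes from many short blockages. A single long blockage, occurring with probability $p$, would cost only $p\sqrt{T/p'}$. Substituting that term gives $T^{5/9}$.

To reach $T^{5/9}$, the player must account for short blockages more accurately than the backup's samples allow. It cannot ignore them, because the adversary can hide the best arm's advantage in the rounds that tend to be blocked. It cannot divide by the probability of being unblocked either, because that probability depends on delays it never sees.

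### 1.3 Our Contributions

Let $\Lambda=1$ for experts and $\Lambda=K$ for bandits. For $c\ge0$ define
$$\Psi_c=\sqrt{\Lambda\sigma T}\,\Big(\frac{T}{\Lambda\sigma}\Big)^{1/(2\cdot3^c)},\qquad\text{so that}\qquad \Psi_0=T,\quad \Psi_c^3=\Lambda\sigma T\,\Psi_{c-1}.\tag{1}$$

**The minimax rate at every fixed capacity.** Each additional slot divides the excess of the exponent over $1/2$ by exactly three.

**Theorem 1.1** (Informal; see Theorem 4.1). *For every fixed $C\le\sigma$, and for both kinds of feedback, $\mathcal R=\widetilde\Theta(\Psi_C)$.*

**A scheduler that measures its own blocking.** The probability that a slot is empty is almost a low-degree polynomial in its sampling rate. Dither varies the rate at random, so that observations can be extrapolated to rate zero, where nothing is blocked. Extrapolation is noisy when the losses have strong local trends. We show that the learner gains enough from those trends to pay for the noise.

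**Scope.** We do not give a polynomial-time learner. If only the total delay $\sum_t d_t\le\sigma T$ is bounded, our lower bound still applies, but our upper bound does not.

## 2 Related Work

We draw on three lines of work: learning with limited feedback, occupancy and extrapolation arguments, and Bayesian proofs of minimax bounds.

### 2.1 Delayed and Capacity-Constrained Learning

With unlimited capacity, optimal rates are known for experts [5] and bandits [6]. For the game above with total delay $D$, Ryabchenko et al. [1] prove the bandit bound
$$O\big((T(D+T)K/C)^{1/3}+\sqrt{TK+D\log K}\big)$$
and an analogue for experts. They also give bounds in terms of the largest delay, which are vacuous for constant $C$ when that delay is of order $T$. Their lower bound uses equal delays and grows as $\sqrt T$ for constant backlog.

Their later paper [2] treats convex losses with $C=\Omega(\log T)$ and calibrates schedulers, some of them non-preemptive, to the peak backlog. Other recent work gives the player more information, through announcements of expired delays [3] or signals about durations [4]. For $C=1$ the order of our upper bound is already in [1]; the improvement is for $C\ge2$. Our lower bound iterates the testing argument of label-efficient prediction [7, 8].

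### 2.2 Occupancy and Extrapolation

A slot is a reusable server. Its admission rate is the offered rate times the probability that it is free, and its occupancy is the sum of its outstanding admissions. We use these relations in the same way as work on reusable resources [9, 10], although here the durations are unknown.

Extrapolating a polynomial in a randomized sampling probability is a form of Richardson extrapolation. Cortez, Eichhorn and Yu [11] use it for experiments with unknown interference. Our decomposition by scale resembles multilevel Monte Carlo [12].

### 2.3 Bayesian Proofs of Minimax Bounds

Bounding Bayesian regret by information about the best arm is due to Russo and Van Roy [13]. Such bounds are transferred to adversarial problems in [14, 15], and Hellinger distance plays this role in [16]. Our induction protects one distinguished arm, a type of guarantee studied in [17, 18].

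## 3 Our Proposed Scheduler

| Symbol | Description |
|---|---|
| $J$ | Number of dyadic levels |
| $k,\ W$ | Extrapolation degree and bound on the extrapolation weights |
| $p,\ p_t$ | Base rate of a slot and its rate in round $t$ |
| $\omega_t$ | Indicator that the slot is empty at the start of round $t$ |
| $y=3p\sigma$ | Bound on the blocking probability |
| $\theta=\sqrt{\Lambda T/p}$ | Scale of the sampling error |

### 3.1 The Lower Bound

The lower bound identifies the rates at which the slots should sample.

**Proposition 3.1.** *For each $C$ there is $c_C>0$ such that $\mathcal R\ge c_C\min\{T,\Psi_C\}$.*

*Proof.* Fix a player whose regret is at most $R_0>0$ on every instance. Put $n=\lfloor T/(C+1)\rfloor$ and $m=\lfloor\sigma/C\rfloor$, and mark off $C+1$ consecutive windows of $n$ rounds.

A *trap* is a round $t$ with $d_t=T-t$. All other rounds have delay zero. We will place at most $m$ traps in each of the first $C$ windows, so (A2) holds. Under $\Pr_0$, all losses are independent fair bits.

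Suppose the traps in windows $1,\dots,c$ are fixed and there are none later. Let $E_c$ be the event that the player admits a trap in each of these windows. Put $q_c=\Pr_0[E_c]$, with $q_0=1$, and let $N$ count the admissions in window $c+1$.

*The player must keep sampling.* Assume $q_cn\ge32R_0$. Set $\varepsilon=8R_0/(q_cn)\le1/4$ and $N_0=\Lambda/(128\varepsilon^2)$. We claim that
$$\Pr_0[E_c,\ N>N_0]\ge q_c/2.\tag{2}$$

Under $\Pr_i$, lower the mean loss of arm $i$ to $1/2-\varepsilon$ in window $c+1$ only. Let $f_i$ be $\mathbf 1\{N\le N_0\}$ times the fraction of that window in which arm $i$ is not played. Then $R_0\ge\varepsilon n\,\mathbb E_i[\mathbf 1_{E_c}f_i]$.

Condition on the history before the window. Stop the run when the window ends or when the admissions in it are about to exceed $N_0$. The stopped run determines $f_i$. Averaged over $i$, it reveals at most $N_0/\Lambda$ losses of arm $i$, and each contributes at most $4\varepsilon^2$ to the KL divergence between $\Pr_0$ and $\Pr_i$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $\varepsilon\sqrt{2N_0/\Lambda}=1/8$.

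The average of the $f_i$ is at least $\frac12\mathbf 1\{N\le N_0\}$. Hence
$$\frac{q_c}8=\frac{R_0}{\varepsilon n}\ge\frac12\Pr_0[E_c,\ N\le N_0]-\frac{q_c}8,$$
which proves (2).

*Sampling exposes it to traps.* If $c<C$, draw $m$ independent uniform trap positions in window $c+1$. By (A4), the run is unchanged until one of them is admitted. So (2) shows that some placement has
$$q_{c+1}\ge\frac{q_c}2\big(1-e^{-mN_0/n}\big)\ge b\,q_c^3,\qquad b=\min\Big\{\frac14,\frac{\Lambda mn}{2^{15}R_0^2}\Big\}.$$

On $E_C$ all slots are occupied, so (2) is impossible at $c=C$. The assumption $q_cn\ge32R_0$ therefore fails at some first $c\le C$, and
$$32R_0>nq_c\ge n\,b^{(3^C-1)/2}.$$
If $b=1/4$, then $R_0=\Omega_C(T)$. Otherwise
$$R_0^{3^C}>\frac n{32}\Big(\frac{\Lambda mn}{2^{15}}\Big)^{(3^C-1)/2}.$$
Since $n\ge T/(4C)$ and $m\ge\sigma/(2C)$, this gives $R_0=\Omega_C(\Psi_C)$. ∎

### 3.2 Dither, the Multiscale Scheduler

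Pad the game with rounds of zero loss and zero delay so that $T$ is a power of two. A *block* is a dyadic interval of rounds, and a *level* is the set of blocks of one length. There are $J=1+\log_2T$ levels. The halves of a block $I$ are $I^-$ and $I^+$. Fix an integer $k\ge1$ and put $W=(k+1)(3kJ)^k$.

**Definition 3.1** (Dither). A slot with base rate $p\le1/3$ draws an independent uniform *multiplier*
$$s_I\in\Big\{1,\ 1+\frac1{kJ},\ 1+\frac2{kJ},\ \dots,\ 1+\frac1J\Big\}$$
for each block $I$. When empty, it admits round $t$ with probability
$$p_t=p\prod_{I\ni t}s_I\in[p,3p].$$
A *scheduler* is a collection of independent slots of this kind. Dither has $C$ slots, with base rates $\Lambda T/\Psi_c^2$ for $c=1,\dots,C$.

Two slots may hold the same round, which only wastes capacity. For a given slot, call round $t$ *free* if $\omega_t=1$ and *blocked* otherwise. By (A2), a round is blocked with probability at most $y=3p\sigma$, whatever the multipliers are.

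**Lemma 3.2** (Extrapolation).

*(a) Suppose a slot is unavailable before round $r$ and empty at $r$. From then on it uses rates $z\tilde p_t$, where the $\tilde p_t$ are fixed and $z\tilde p_t\le3p$ for all $z\in[0,\bar z]$. Let $\phi_t(z)$ be the probability that round $t$ is free. For every $n\ge0$, the function $\phi_t$ is within $y^{n+1}$ of a polynomial of degree at most $n$ on $[0,\bar z]$.*

*(b) Let $s$ be a multiplier. Let $z_0\ge1$ satisfy $z_0(1+1/J)\le\bar z\le3$, and let $z\in[0,\bar z]$. There is a function $w_{z_0,z}$ with $|w_{z_0,z}|\le W$ and $\mathbb E\,w_{z_0,z}(s)=1$ such that*
$$\big|\mathbb E[w_{z_0,z}(s)\,g(z_0s)]-g(z)\big|\le2W\epsilon$$
*whenever $g$ is within $\epsilon$ of a polynomial of degree at most $k$ on $[0,\bar z]$. The function $w:=w_{z_0,0}$ does not depend on $z_0$.*

*Proof.* (a) For $t<r$ we have $\phi_t=0$. For $t\ge r$, the slot holds at most one pending round, so
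$$\phi_t(z)=1-\sum_{u\in\mathcal P_t}z\tilde p_u\,\phi_u(z).$$
The coefficients $z\tilde p_u$ sum to at most $y$. This proves the case $n=0$. Substituting the degree-$n$ approximations on the right proves the case $n+1$.

(b) Take $w_{z_0,z}(s)$ to be $k+1$ times the Lagrange basis polynomial of the node $z_0s$, evaluated at $z$. The nodes lie in $[0,3]$ and are at least $1/(kJ)$ apart, which gives the bound $W$. The formula is exact for polynomials of degree at most $k$, so its error is at most $(W+1)\epsilon$. At $z=0$ the factor $z_0$ cancels. ∎

## 4 Minimax Optimality

**Theorem 4.1** (Minimax regret). *Fix $C\ge1$ and $\gamma\in(0,1)$. There is $a=a(C,\gamma)$ such that, for both kinds of feedback, all $K\ge2$, and all $C\le\sigma<T$ with $\Lambda\sigma\le T^{1-\gamma}$,*
$$c_C\,\Psi_C\ \le\ \mathcal R\ \le\ \Psi_C\log^a(KT).$$

When $\Lambda\sigma>T^{1-\gamma}$, Proposition 3.1 is already within a factor $O_C(T^{\gamma/2})$ of the trivial bound $T$.

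We prove the upper bound by adding one slot at a time. The lemmas are stated below and proved in the appendices. All constants hidden by $O(\cdot)$ from here on are absolute.

We assume that losses are binary. This loses nothing, since the player can replace each observed loss by an independent Bernoulli variable with that mean.

### 4.1 The Inductive Guarantee

**Definition 4.1** (Safe scheduler). A scheduler is *$V$-safe* if, for every block $B$ and arm $j$, some learner for the rounds of $B$ satisfies
$$\mathrm{Reg}_B(i)\le V\big(\mathbf 1\{i\ne j\}+|B|/T\big)$$
for every instance and every arm $i$. This learner sees the scheduler's multipliers, admissions and releases. It uses feedback only from rounds of $B$.

The scheduler with no slots is $T$-safe, because the learner can always play $j$.

**Proposition 4.2** (One more slot). *There is an absolute constant $A\ge6$ with the following property. Let $\mathcal S$ be $V$-safe, and suppose that $\theta=\sqrt{\Lambda T/p}$ and $y=3p\sigma$ satisfy*
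$$\theta\le\min\{V,T\},\qquad AJ^2W^2y\le1,\qquad y^k\le T^{-2}.\tag{3}$$
*Then $\mathcal S$ together with a new slot of base rate $p$ is $V'$-safe, where*
$$V'=AJ^2W^4\log(KT)\,(\theta+yV).$$

Assume (3) in what follows, and note that $\theta\ge1$. The words "free", "blocked" and "admitted" now refer to the new slot.

### 4.2 A Lemma Concerning Blocked Rounds

Let $I$ be a block of length at least two. Let $Q_I$ be the prefix of $I^+$ during which the slot holds a round of $I^-$. Given numbers $h_t\in[-1,1]$, define
$$Z_I=\sum_{t\in Q_I}h_t,\qquad h^\omega(S)=\sum_{t\in S}\omega_th_t,\qquad N_I=\max_{\text{intervals }S\subseteq I^+}|h^\omega(S)|.$$
Write $[x]_u$ for $x$ clipped to $[-u,u]$. Define the *contrast* $X_I$ and the *excursion* $Y_I$ by
$$X_I=\big(w(s_{I^-})-1\big)\,w(s_{I^+})\,\big[h^\omega(I^+)\big]_\theta,\qquad Y_I=\min\{N_I,V\}\,\mathbf 1\{N_I>\theta\}.$$

The sum $Z_I$ involves only blocked rounds, whereas $X_I$ and $Y_I$ involve only free rounds. The weight $w(s_{I^+})$ removes the blocking that originates inside $I^+$. The factor $w(s_{I^-})-1$ then isolates the blocking that originates in $I^-$.

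**Lemma 4.3** (Contrast). *Fix the delays, the numbers $h_t$, and the slot's history before $I$. Then*
$$\mathbb E\min\{Z_I,V\}\le\mathbb EX_I+80JW^2y\,\mathbb EY_I+1/T.$$

The small factor $y$ in the error term is what makes the induction work.

### 4.3 The Bayesian Learner

Fix a block $B$ and an arm $j_0$. Fix also a prior of full support on pairs consisting of an instance and a comparator arm $i^*$. Put
$$q=\Pr[i^*\ne j_0],\qquad\beta=|B|/T,\qquad\mathcal H=H(i^*)+\beta,$$
where $H$ is Shannon entropy. Since $H(i^*)\le q\log(eK/q)\le q\log(KT)+1/T$,
$$\mathcal H\le2\log(KT)\,(q+\beta).\tag{4}$$

Let $\mathcal G_t$ be generated by:

- the new slot's multipliers for blocks starting before $t$;
- its admissions before $t$, with the delays of those rounds;
- the actions in free rounds of $B$ before $t$;
- the feedback of admitted rounds of $B$ before $t$, whether or not it has arrived.

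The indicator $\omega_t$ is $\mathcal G_t$-measurable. In a free round $t$, the player knows all of $\mathcal G_t$. Define
$$x_{t,i}=\Pr[i^*=i\mid\mathcal G_t]>0,\qquad\bar\ell_t=\mathbb E[\ell_t\mid\mathcal G_t],\qquad\Delta_{t,i}=\bar\ell_{t,i}-\min_j\bar\ell_{t,j}.$$

Let $Q_0$ be the prefix of $B$ during which the slot holds a round from before $B$. The sets $Q_0$ and $Q_I$, for $I\subseteq B$, partition the blocked rounds of $B$. Indeed, if the slot holds $u\in B$ at time $t$, then $t\in Q_I$ for the smallest block $I$ containing both.

**Definition 4.2** (Learner).

1. In a free round, draw $A_t$ from $\pi_t$, the equal mixture of $x_t$ and a point mass on an arm minimizing $\bar\ell_t$.
2. On $Q_0$, run the safe learner of $\mathcal S$ for $(B,j_0)$.
3. For each block $I\subseteq B$ with first round $b$, draw $j_I\sim x_b$ using an independent seed. On $Q_I$, run the safe learner of $\mathcal S$ for $(I^+,j_I)$.

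Rule 3 can be carried out. If $Q_I$ is nonempty, then some round of $I^-$ was free, so the player knows $x_b$.

In $Z_I,X_I,Y_I$ we now take $h_t=\ell_{t,j_I}-\ell_{t,i^*}$. Define the *surplus*
$$G=\mathbb E\sum_{t\in B}\omega_t\Delta_{t,i^*}\ge0.$$
It measures how often, and by how much, the comparator is predictably worse than another arm.

**Lemma 4.4** (Free rounds). *The expected regret against $i^*$ in the free rounds of $B$ is at most $3\theta\mathcal H-G/2$.*

**Lemma 4.5** (Level sums). *For every $\alpha\in(0,1]$, summing over the blocks $I\subseteq B$ of any one length $|I|\ge2$,*
$$\sum_I\mathbb EY_I=O(G+V\mathcal H),\qquad\sum_I\mathbb EX_I\le O(W^2)\Big(\alpha G+\frac{\theta\mathcal H}\alpha\Big).$$

### 4.4 Proof of Optimality

*Proof of Proposition 4.2.* Condition on the instance, on $i^*$, on the new slot's run including the actions in free rounds, and on the seeds. This fixes every $Q_I$ and $j_I$, and it leaves the randomness of $\mathcal S$ untouched.

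Apply safety to the instance with the same delays and with losses set to zero outside $Q_I$. Using the guarantee against both $j_I$ and $i^*$, the conditional regret on $Q_I$ is at most
$$\min\{Z_I,V\}+V\frac{|I^+|}T\,\mathbf 1\{Q_I\ne\emptyset\}.$$
Given the instance and $i^*$, each $Q_I$ is nonempty with probability at most $y$. The second terms therefore contribute at most $yV\beta$ per level. In the same way, $Q_0$ contributes at most $yV(q+\beta)$.

Apply Lemma 4.3 to each $I$, conditionally on the instance, $i^*$, $j_I$ and $\mathcal G_b$. There are fewer than $|B|$ such blocks, on at most $J$ levels. With Lemmas 4.4 and 4.5, the Bayesian regret on $B$ is at most
$$-\frac G2+3\theta\mathcal H+O(JW^2)\Big(\alpha G+\frac{\theta\mathcal H}\alpha\Big)+O(J^2W^2y)(G+V\mathcal H)+yV\big(q+(J+1)\beta\big)+\beta.$$

Take $\alpha$ to be a small absolute constant times $1/(JW^2)$. If $A$ is large enough, (3) makes the total coefficient of $G$ nonpositive. What remains is
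$$O(J^2W^4)(\theta+yV)\,\mathcal H+yVq.$$
By (4), this is at most $V'(q+\beta)$ for large enough $A$.

Now consider the zero-sum game in which the learner chooses a deterministic map from observations to arms, and the adversary chooses an instance and an arm $i$. The payoff is
$$\mathrm{Reg}_B(i)-V'\big(\mathbf 1\{i\ne j_0\}+\beta\big).$$
Both players have finitely many pure strategies. We have shown that every prior of full support admits a response with payoff at most zero, and by continuity so does every prior. Von Neumann's minimax theorem gives one randomized learner whose payoff is at most zero against every instance and arm. ∎

*Proof of Theorem 4.1.* The lower bound is Proposition 3.1, since $\Psi_C\le T$.

For the upper bound, padding changes $\Psi_C$ by a factor of at most two. Bounded values of $T$ are covered by enlarging $a$, so assume that $T$ is large. Choose $k=\lceil4\cdot3^C/\gamma\rceil$, so that $W$ is polylogarithmic in $T$. Slot $c$ of Dither has
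$$\theta_c=\Psi_c,\qquad y_c=3(\Lambda\sigma/T)^{3^{-c}}\le T^{-\gamma3^{-C}/2}.$$
The last two conditions in (3) therefore hold. By (1), $y_c\Psi_{c-1}=3\Psi_c$.

Let $L=AJ^2W^4\log(KT)$. We claim that the first $c$ slots are $(4L)^c\Psi_c$-safe. This holds for $c=0$. For the inductive step, the first condition in (3) follows from $\Psi_c\le\Psi_{c-1}\le T$, and Proposition 4.2 gives the value
$$L\big(\Psi_c+3(4L)^{c-1}\Psi_c\big)\le(4L)^c\Psi_c.$$
Taking $B=[T]$ yields $\mathcal R\le2(4L)^C\Psi_C$. ∎

## 5 Conclusion

Without clairvoyance or preemption, $C\le\sigma$ slots give minimax regret $\widetilde\Theta(\Psi_C)$ for both experts and bandits. The worst case is reached by delays that last until the end of the game. Shorter delays do not raise the rate, because randomized sampling rates expose the bias they create. Two questions remain: whether an efficient learner attains this rate, and what the exact exponents are when only the total delay is bounded.

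## Appendix A: Deferred Proof for Blocked Rounds

*Proof of Lemma 4.3.* It suffices to prove the inequality conditionally on the multipliers of $I$ and of all blocks containing it.

Suppose first that an earlier round occupies the slot throughout $I^-$. Then $Z_I=0$. Also $s_{I^-}$ is independent of the other factors of $X_I$, so $\mathbb EX_I=0$ and the lemma holds.

Otherwise the slot is first empty at a fixed round of $I^-$. Every later round is then blocked with probability at most $y\le1/2$, whatever the multipliers are. Put $\eta=2WTy^{k+1}$. By (3), $3W\eta\le1/T$.

**Step 1: Trials.** Let $R\subseteq I^+$ be a block and let $r\in R$. The *trial* $(R,r)$ is a run on $R$ in which the slot is unavailable before $r$ and empty at $r$. The multipliers of the blocks strictly containing $R$ are fixed, with product $z_0$. Those of $R$ and its sub-blocks are fresh.

Put $z_R=z_0s_R$. Let $\bar z_R$ be the largest value that this product can take over all choices of multipliers. With $\tilde p_t=p_t/z_R$ and $\phi_t$ as in Lemma 3.2(a), define
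$$\mu_R(r,z)=\sum_{t\in R,\ t\ge r}h_t\,\mathbb E\phi_t(z),\qquad z\in[0,\bar z_R],$$
where the expectation is over the multipliers of proper sub-blocks of $R$. This is the mean of $h^\omega(R)$ in the trial when $z_R$ is set to $z$. Let $M$ be the maximum of $|\mu_R(r,z)|$ over all $R$, $r$ and $z$.

For $u\ge1$, let $\kappa(u)$ be the probability in the trial that some prefix $S$ of $R$ has $|h^\omega(S)|>u$. We claim that
$$\Big|\mathbb E\big[w_{z_0,z}(s_R)\,[h^\omega(R)]_u\big]-\mu_R(r,z)\Big|\le W(JM+3u)\,\kappa(u)+\eta.\tag{5}$$

Without clipping, the error is at most $\eta$ by Lemma 3.2. To account for clipping, stop the sum at the first prefix that exceeds $u$ in absolute value. If there is none, the full, stopped and clipped sums agree. Otherwise the stopped sum has absolute value at most $u+1$, so it differs from the clipped sum by at most $3u$.

The rounds of $R$ after the stopping round form at most $J$ maximal blocks. When one of these blocks starts, $s_R$ and the stopping round are already determined, while the multipliers of the block and its sub-blocks are fresh. The conditional mean of its contribution is therefore zero or an average of values of $\mu$, and has absolute value at most $M$. This proves (5).

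In the actual run, given all multipliers, round $r$ is free with probability at least $1/2$. On that event the run continues as in the trial. Hence
$$\Pr[N_I>u]\ge\tfrac12\,\mathbb E\kappa(u),\tag{6}$$
where the expectation is over $z_0$. For $R=I^+$, the value $z_0$ is fixed by our conditioning.

**Step 2: The mean of the contrast.** For $r\in I^+$, let $f(r)$ be the mean of $w(s_{I^+})[h^\omega(I^+)]_\theta$ in the trial $(I^+,r)$. Let
$$\Gamma(r)=\mu_{I^+}(r,0)=\sum_{t\in I^+,\ t\ge r}h_t.$$
Set $f=\Gamma=0$ beyond $I^+$. Then $|f|\le W\theta$ and $|\Gamma|\le M$.

Let $r_0$ be the first round of $I^+$. Let $\rho$ be the first free round from $r_0$ on, or $T+1$ if there is none. Given the past, the run on $I^+$ is the trial $(I^+,\rho)$. Thus
$$Z_I=\Gamma(r_0)-\Gamma(\rho),\qquad\mathbb EX_I=\mathbb E\big[(w(s_{I^-})-1)f(\rho)\big].$$

Use the notation of Step 1 for the block $I^-$. When $z_{I^-}$ is set to $z$, the mean of $f(\rho)$ is
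$$f(r_0)+\sum_{t\in\mathcal P_{r_0}\cap I^-}\mathbb E\big[z\tilde p_t\phi_t(z)\big]\,\big(f(t+d_t+1)-f(r_0)\big).$$
This equals $f(r_0)$ at $z=0$. By Lemma 3.2(a) with $n=k-1$, it is within $2W\theta y^{k+1}\le\eta$ of a polynomial of degree at most $k$. Lemma 3.2(b) gives
$$\mathbb EX_I\ge\mathbb E[f(r_0)-f(\rho)]-2W\eta.\tag{7}$$

**Step 3: The error.** Let $\mathrm{Err}=\min\{Z_I,V\}-(f(r_0)-f(\rho))$. We show that, for every value of $\rho$,
$$\mathrm{Err}\le80JW^2\,\mathbb EY_I+2\eta.\tag{8}$$

*Case $M\le4W\theta$.* By (5), (6) and $\theta\le V$, every $r$ satisfies
$$|f(r)-\Gamma(r)|\le14JW^2\theta\Pr[N_I>\theta]+\eta\le14JW^2\,\mathbb EY_I+\eta.$$
Since $\mathrm{Err}\le2\max_r|f(r)-\Gamma(r)|$, (8) follows.

*Case $M>4W\theta$.* Put $u=M/(4W)>\theta$ and apply (5) at a triple $(R,r,z)$ attaining $M$. For every $z_0$,
$$M\le Wu+W(JM+3u)\kappa(u)+\eta\le M/2+2JWM\kappa(u).$$
Thus $\kappa(u)\ge1/(4JW)$, and (6) gives $\mathbb EY_I\ge\min\{u,V\}/(8JW)$. On the other hand,
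$$\mathrm{Err}\le\min\{2M,V\}+2W\theta\le10W\min\{u,V\}.$$
This proves (8).

Finally, $\mathrm{Err}=0$ unless $\rho\ne r_0$, which has probability at most $y$. Combining (7) and (8) proves the lemma, because $2W\eta+2y\eta\le3W\eta\le1/T$. ∎

## Appendix B: Deferred Proofs for the Bayesian Learner

### B.1 Changing the Random Arm

For times $b\le e$, let
$$\chi(b,e)=\mathbb E\sum_i\big(\sqrt{x_{e,i}}-\sqrt{x_{b,i}}\big)^2.$$
Squared Hellinger distance is at most KL divergence, so $\chi(b,e)\le H(i^*\mid\mathcal G_b)-H(i^*\mid\mathcal G_e)$. Over disjoint time intervals, these quantities sum to at most $H(i^*)$.

**Lemma B.1.** *Let $j\sim x_b$ be drawn with an independent seed, and let $U_1,\dots,U_K$ be $\mathcal G_e$-measurable.*

*(a) For every $\lambda>0$,*
$$\mathbb EU_{i^*}\le\mathbb EU_j+\lambda\chi(b,e)+\frac{\mathbb EU_{i^*}^2+\mathbb EU_j^2}{2\lambda}.$$

*(b) If $0\le U_i\le u$ for all $i$, then each of $\mathbb EU_{i^*}$ and $\mathbb EU_j$ is at most twice the other plus $2u\chi(b,e)$.*

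*Proof.* Given $\mathcal G_e$, the arms $i^*$ and $j$ have laws $x_e$ and $x_b$. For (a), apply
$$(x-x')U\le\lambda\big(\sqrt x-\sqrt{x'}\big)^2+\frac{(x+x')U^2}{2\lambda}$$
to each coordinate. For (b), use $x\le2x'+2(\sqrt x-\sqrt{x'})^2$. ∎

### B.2 Free Rounds

Let $o_{t,i}=1$ for experts and $o_{t,i}=\pi_{t,i}$ for bandits. Define
$$\hat\ell_{t,i}=\frac{\ell_{t,i}\,\mathbf 1\{t\text{ is admitted and its feedback includes arm }i\}}{p_t\,o_{t,i}},\qquad v_{t,i}=\frac1{p\,o_{t,i}}.$$
The estimate $\hat\ell_t$ is $\mathcal G_{t+1}$-measurable, and $v_t$ is $\mathcal G_t$-measurable. Since $\pi_t\ge x_t/2$,
$$\mathbb Ev_{t,i^*}=\mathbb E\sum_ix_{t,i}v_{t,i}\le2\Lambda/p=2\theta^2/T.\tag{9}$$

Let $\mathcal F_t$ extend $\mathcal G_t$ by the instance, $i^*$, all multipliers of the new slot, and all seeds. Then $\mathbb E[\hat\ell_{t,i}\mid\mathcal F_t]=\omega_t\ell_{t,i}$ and $\mathbb E[\hat\ell_{t,i}^2\mid\mathcal F_t]\le v_{t,i}$. Consequently
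$$\xi_{t,i}=\hat\ell_{t,i}-\omega_t\ell_{t,i},\qquad\zeta_{t,i}=\hat\ell_{t,i}-\omega_t\bar\ell_{t,i}$$
are martingale differences for $(\mathcal F_t)$ and $(\mathcal G_t)$ respectively. Each has conditional variance at most $v_{t,i}$. By definition,
$$\hat\ell_{t,i}=\omega_t\min_j\bar\ell_{t,j}+\omega_t\Delta_{t,i}+\zeta_{t,i},\qquad\omega_t\ell_{t,i}=\hat\ell_{t,i}-\xi_{t,i}.\tag{10}$$

*Proof of Lemma 4.4.* The learner's expected loss in the free rounds of $B$ is $\mathbb E\sum_t\omega_t\min_j\bar\ell_{t,j}+G/2$. By (10) and $\mathbb E\xi_{t,i^*}=0$, its regret in those rounds equals
$$-G/2-\sum_{t\in B}\mathbb E\zeta_{t,i^*}.$$

Apply Lemma B.1(a) with $(b,e)=(t,t+1)$, $U_i=-\zeta_{t,i}$ and $\lambda=\theta$. Here $\mathbb EU_j=0$, and $\mathbb EU_j^2\le2\theta^2/T$ by (9). Also $\zeta_{t,i}^2\le\hat\ell_{t,i}^2+1$ and $v_{t,i}\ge1$, so $\mathbb EU_{i^*}^2\le4\theta^2/T$. Summing over $t\in B$ gives
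$$-\sum_{t\in B}\mathbb E\zeta_{t,i^*}\le\theta H(i^*)+3\theta\beta\le3\theta\mathcal H.\qquad∎$$

### B.3 Sums over a Level

*Proof of Lemma 4.5.* Write $I=[b,e)$. For each arm $i$, suppressing the dependence on $I$, let
$$D_i=\sum_{t\in I^+}\omega_t\Delta_{t,i},\qquad v_i=\sum_{t\in I^+}v_{t,i}.$$
Let $\xi_i^*$ and $\zeta_i^*$ be the largest absolute prefix sums of $\xi_{t,i}$ and $\zeta_{t,i}$ on $I^+$. Put $\nu_i^2=v_i+(\xi_i^*)^2+(\zeta_i^*)^2$.

**Step 1: Moment bounds.** We claim that, for both $i=i^*$ and $i=j_I$,
$$\sum_I\mathbb E\min\{D_i,u\}=O(G+u\mathcal H)\qquad(u>0),\tag{11}$$
$$\sum_I\mathbb E\min\{\nu_i^2,u\}=O(u\mathcal H)\qquad(u\ge\theta^2).\tag{12}$$

We have $\sum_I\mathbb ED_{i^*}\le G$, and $\sum_I\mathbb Ev_{i^*}\le2\theta^2\beta$ by (9). Lemma B.1(b) transfers the truncated versions of these bounds to $j_I$. This proves (11), and it proves (12) with $v_i$ in place of $\nu_i^2$.

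Next, consider a martingale whose conditional variances have predictable upper bounds with total $v$. Its largest absolute value $M^*$ satisfies
$$\mathbb E\min\{(M^*)^2,u\}\le5\,\mathbb E\min\{v,u\}.$$
To see this, stop just before the running total exceeds $u$. Doob's inequality bounds the stopped martingale's contribution by $4\,\mathbb E\min\{v,u\}$. The event of stopping contributes at most $u\Pr[v>u]\le\mathbb E\min\{v,u\}$.

This applies to $\xi_{i^*}^*$ and $\xi_{j_I}^*$ in the filtration $(\mathcal F_t)$. It applies to $\zeta_{j_I}^*$ in $(\mathcal G_t)$ extended by the seed. Since $\zeta_i^*$ is $\mathcal G_e$-measurable, Lemma B.1(b) transfers the last bound to $\zeta_{i^*}^*$. This proves (12).

**Step 2: Excursions.** Put $D=D_{i^*}+D_{j_I}$ and $\nu=\nu_{i^*}+\nu_{j_I}$. By (10), $N_I\le D+4\nu$. If $N_I>\theta$, then either $N_I\le2D$ or $N_I\le N_I^2/\theta\le64\nu^2/\theta$. Hence
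$$Y_I\le2\min\{D,V\}+\frac{64}\theta\min\{\nu^2,\theta V\}.$$
The first assertion of the lemma follows from (11) and (12).

**Step 3: An observable contrast.** Let $c_i=\min\{\theta,D_i+2\nu_i\}$. Then $c_i^2\le2\theta\min\{D_i,\theta\}+8\min\{\nu_i^2,\theta^2\}$, so
$$\sum_I\mathbb E\big[c_{i^*}^2+c_{j_I}^2\big]=O(\theta G+\theta^2\mathcal H).\tag{13}$$

Put $\Omega=(w(s_{I^-})-1)\,w(s_{I^+})$, so that $|\Omega|\le2W^2$. Define
$$\hat S(i,j)=\sum_{t\in I^+}(\hat\ell_{t,j}-\hat\ell_{t,i}),\qquad\hat X(i,j)=\Omega\,[\hat S(i,j)]_\theta.$$
The array $\hat X$ is $\mathcal G_e$-measurable and antisymmetric. By (10), $|\hat X(i,j)|\le2W^2(c_i+c_j)$.

Let $U_i=\sum_jx_{b,j}\hat X(i,j)$. Then $\mathbb EU_{i^*}=\mathbb E\hat X(i^*,j_I)$, and antisymmetry gives $\mathbb EU_{j_I}=0$. By Jensen's inequality, both second moments are $O(W^4)\,\mathbb E[c_{i^*}^2+c_{j_I}^2]$. Lemma B.1(a) with $\lambda=W^2\theta/\alpha$, together with (13), gives
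$$\sum_I\mathbb E\hat X(i^*,j_I)\le O(W^2)\big(\alpha G+\theta\mathcal H/\alpha\big).\tag{14}$$

**Step 4: Removing the sampling noise.** Write $S=h^\omega(I^+)$ and $\hat S=\hat S(i^*,j_I)$. Sum $\xi_{t,j_I}-\xi_{t,i^*}$ along $I^+$, stopping just before the running total of $v_{t,i^*}+v_{t,j_I}$ exceeds $\theta^2$. Call the result $\tilde\xi$, and let $E$ be the event that the sum is stopped.

Since $\Omega$ is $\mathcal F_b$-measurable, $\mathbb E[\Omega\tilde\xi]=0$. Moreover, by (12),
$$\sum_I\big(\mathbb E\tilde\xi^2+\theta^2\Pr[E]\big)\le3\sum_I\mathbb E\min\{v_{i^*}+v_{j_I},\theta^2\}=O(\theta^2\mathcal H).\tag{15}$$

We claim that
$$\big|[\hat S]_\theta-[S]_\theta-\tilde\xi\big|\le\frac{|\tilde\xi|\,\big(|[S]_\theta|+|\tilde\xi|\big)}\theta+3\theta\,\mathbf 1_E.$$
Off $E$, we have $\hat S=S+\tilde\xi$. The left side is then at most $|\tilde\xi|$, and it vanishes unless $|[S]_\theta|+|\tilde\xi|\ge\theta$. On $E$, it is at most $2\theta+|\tilde\xi|\le3\theta+\tilde\xi^2/\theta$. This proves the claim.

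By (10), $|[S]_\theta|\le c_{i^*}+c_{j_I}$. Also $|\tilde\xi|\,|[S]_\theta|\le\alpha[S]_\theta^2+\tilde\xi^2/\alpha$. Using (13) and (15), we obtain
$$\sum_I\big|\mathbb EX_I-\mathbb E\hat X(i^*,j_I)\big|\le O(W^2)\big(\alpha G+\theta\mathcal H/\alpha\big).$$
Together with (14), this proves the second assertion. ∎
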